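# Inductive Inference and the Third Jump: A Duality Theorem and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Smith showed that effective measure, effective category and certain identification types closed under union all have the same set theory. Gold's identification in the limit, $EX$, is not closed under union and lies outside their theorem. We prove a duality theorem for $EX$, and find that it is governed by the third Turing jump.

Call a class of functions *sortable* if some machine divides it, in the limit, into finite pieces. Consider two versions of $EX$, each with its own oracle and its own finite bound on anomalies. They have the same sortable classes, up to a renaming of the functions, if and only if the third jumps of the oracles are Turing equivalent. One direction transfers every set-theoretic law of sortable classes from $EX$ to all oracles and all finite anomaly bounds. The other shows that $EX$, regarded as a bare family of sets, defines the degree $\mathbf 0'''$. For arbitrary classes our necessary and sufficient conditions for an embedding are one jump apart.

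## 1 Introduction

A duality theorem says that two notions differ only in the names given to points. The model is the theorem of Sierpiński [Sie34] and Erdős [Erd43], which under the Continuum Hypothesis exchanges measure and category. Freivalds and Smith [FS] proved an effective version with a third participant. For suitable identification types $I$, bijections of the recursive functions carry the sets of effective measure 0, the effectively meager sets and the $I$-identifiable sets onto one another. Their proof shows that each of these families is the ideal generated by a partition of a countable set into infinitely many infinite pieces. No computability remains in this description.

That method needs closure under union, which fails for Gold's type $EX$ [Gol67, Bar74, BB75]. Individual set-theoretic laws of $EX$ have been studied at length. For example, $n+1$ identifiable classes cannot always be covered by $n$ [Smi82]. On the other hand, if the pairwise unions of three classes are identifiable, then so is the union of all three [AFK⁺92]; see also [AFSS01]. These facts hold relative to every oracle. This suggests that $EX$, like measure and category, might be a single combinatorial object that does not depend on the underlying notion of computation. We show that it does depend on it, and we measure the dependence.

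Let $\mathcal R^A$ be the set of $\{0,1\}$ valued functions recursive in $A$. Let $EX^a\langle A\rangle$ be the family of subsets of $\mathcal R^A$ that are identifiable in the limit with at most $a$ anomalies, where both the machines and their conjectures use the oracle $A$. A *copy* of a class $U$ is the image of $U$ under a one-to-one mapping $\Psi$ such that, for every $E\subseteq U$, $E$ is identifiable iff $\Psi(E)$ is. Identifiability is understood on each side in the sense of that side's type.

**Definition 1** *A class $U\subseteq\mathcal R^A$ is* sortable *if some $A$-recursive inference machine converges on every member of $U$, and no number is its limit on infinitely many members.*

The limits need not be correct programs. Every class in $EX^a\langle A\rangle$ is sortable, and so is every sequence of functions that converges pointwise to the zero function. The class $\mathcal R^A$ itself is not.

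**Theorem 1 (Duality Theorem)** *Let $A,C$ be oracles and $a,b\in\mathbb N$. Equip $\mathcal R^A$ with $EX^a\langle A\rangle$ and $\mathcal R^C$ with $EX^b\langle C\rangle$.*

1. *If $A'''\le_T C'''$, every sortable subclass of $\mathcal R^C$ has a sortable copy in $\mathcal R^A$.*
2. *If $A'''\not\le_T C'''$, some sortable subclass of $\mathcal R^C$ has no copy in $\mathcal R^A$ at all.*
3. *If $A'''\le_T C''$, the whole of $\mathcal R^C$ has a sortable copy in $\mathcal R^A$.*

Part 2 comes from explicit laws. To every $B\subseteq\mathbb N$ we attach an assertion $\Lambda(B)$ about unions and intersections of identifiable sets. It mentions no machines, programs or function values. Nevertheless, $EX$ satisfies $\Lambda(B)$ exactly when $B\le_T\emptyset'''$.

Our use of oracles differs from that in the theory of degrees of inferability [AB91], where only the learner has the oracle and types are compared by inclusion. A closer precedent for part 2 is the fact that the lattice of sets r.e. in $A$ is not the same for all $A$; see [Ham93].

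## 2 Technical Preliminaries

For recursion theory we follow [Soa87]. In this section we omit the oracle; everything relativizes, with $(f\oplus A)'$ in place of the jump $f'$. An inductive inference machine (IIM) is a total recursive map from binary strings to programs. It $EX^a$-*identifies* $f$ if its outputs on the initial segments of $f$ converge to an $e$ such that $\varphi_e$ differs from $f$ on at most $a$ arguments [CS83]. An undefined value counts as a difference.

Fix $a\in\mathbb N$. Let $\tau(f)$ be the least $e$ such that $\varphi_e$ differs from $f$ on at most $a$ arguments. Let $\theta(f,t)$ be the least $e$ such that either $e=t$, or $\varphi_e$ differs from $f$ on at most $a$ arguments below $t$. Then $\theta(f,t)$ is uniformly recursive in $f'$, is at most $t$, and is nondecreasing in $t$ with limit $\tau(f)$.

**Definition 2** *A* stopping time *is a map $s:\mathcal R\to\mathbb N\cup\{\infty\}$ such that "$s(f)\le t$" is uniformly decidable from $f'$ and $t$. It* serves *$f$ if $\tau(f)\le s(f)<\infty$.*

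The next lemma is a form of the known fact that an upper bound on a correct program suffices for identification [FW79].

**Lemma 2** *A class is in $EX^a$ iff some stopping time serves all of its members.*

Proof: Given an IIM, let $s(f)$ be the least $t$ such that the machine has converged on $f$ by step $t$, to a number at most $t$. This $s$ serves every function that the machine identifies.

Conversely, suppose that $s$ serves $f$. An IIM can find $s(f)$ in the limit. It discards each $e\le s(f)$ for which it discovers more than $a$ arguments where $\varphi_e$ converges to a wrong value. For the other $e\le s(f)$ it records all such arguments that it discovers. These finite data settle. The conjectured program gives the correct values on the recorded arguments, and elsewhere gives the first value produced by a remaining $\varphi_e$. In the limit it gives no wrong value. It is undefined on at most $a$ arguments, because $\tau(f)$ is never discarded. ☒

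Adding finitely many functions preserves identifiability. Let $t_k(f)$ be the maximum of the running time and the output of the $k$th oracle machine on oracle $f'$, or $\infty$ if that machine diverges. Then $t_0,t_1,\dots$ is a uniform sequence of stopping times, and every identifiable class is served by one of them.

The third jump enters both halves of Theorem 1 in the same way. The set $\mathit{Tot}=\{e:\varphi^{\emptyset'}_e\text{ is total}\}$ has degree $\mathbf 0'''$. Put
$$O(n,t)=\{e:\varphi_e^{\emptyset'}\text{ halts within $t$ steps on every argument below }n\}.$$
A partial function has a least argument on which it diverges, and a total one has a total running time. Hence:

(∗) *For every finite set of queries there are a number $n_0$ and a total $\emptyset'$-recursive $\rho$ such that $O(n,t)$ agrees with $\mathit{Tot}$ on these queries whenever $n\ge n_0$ and $t\ge\rho(n)$.*

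## 3 The Construction of Copies

We first replace functions by numbers. We then describe the numerical problem by a sequence of finite games, which $A'''$ can compute. Finally, we let the learners with oracle $C$ play these games.

A *threshold* is a function $h(c)=\lim_t h(c,t)$ from $\mathbb N$ to $\mathbb N$, where $h(c,t)$ is $A'$-recursive and nondecreasing in $t$. A partial function $\psi$ *serves* $c$ if $\psi(c)$ is defined and $\psi(c)\ge h(c)$. A set $S\subseteq\mathbb N$ is *$h$-bounded* if some partial $A'$-recursive function serves all of its members. This property, too, is preserved by adding finitely many elements.

**Lemma 3** *For every threshold $h$ and every $a$ there are functions $f_c\in\mathcal R^A$, with $f_c$ beginning with $0^c1$, such that for all $S\subseteq\mathbb N$,*
$$\{f_c:c\in S\}\in EX^a\langle A\rangle\iff S\text{ is $h$-bounded}.$$

Proof: We omit $A$ and adapt the usual construction of a low r.e. set [Soa87]. Fix $c$. The statement $h(c)\le i$ is $\Pi_2$. So there is a uniformly recursive set of stages at which $i$ is *confirmed*, and this set is infinite iff $h(c)\le i$.

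Start with $f=0^c10^\infty$. For every $i$ and every $l\le a$, the pair $(i,l)$ has the witness $c+1+\langle i,l,s\rangle$, where $s$ is the last stage at which $i$ was initialized (at first $s=0$). The coding of triples is one-to-one and satisfies $\langle i,l,s\rangle\ge s$. At stage $s$ do the following.

* For each $e<s$ that is confirmed, or for which a new convergent computation $\varphi_e^f(e)$ appears within $s$ steps and with use below $s$, initialize all $i\ge e$.
* For each $(i,l)$ with $i<s$ that has never acted, check whether $\varphi_i(x)=0$ within $s$ steps at its witness $x$. If so, the pair *acts* by setting $f(x)=1$.

Let $f_c$ be the limit. A computation $\varphi^f_e(e)$, once noticed, can be destroyed only by the finitely many pairs with $i<e$. Each of these acts at most once. Hence $f_c'\le_T\emptyset'$ uniformly in $c$.

If $i<h(c)$, then $i$ is initialized finitely often. Each pair $(i,l)$ produces a difference between $\varphi_i$ and $f_c$, either where it acts or at its final witness. Hence no $i<h(c)$ is a program for $f_c$ with at most $a$ anomalies.

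If $h(c)\le k$, then $k$ is confirmed infinitely often. After a confirmation of $k$ at a stage larger than $x$ and $k$, only pairs with $i<k$ can change $f(x)$. The oracle $\emptyset'$ can list all the changes that those pairs ever make. So $f_c$ is recursive, and $\emptyset'$ computes a program for it from $c$ and any $k\ge h(c)$.

If $S$ is $h$-bounded, an IIM reads $c$ and finds such a $k$, and then the program, in the limit. Conversely, suppose that a stopping time $s$ serves $f_c$ for all $c\in S$. Then $c\mapsto s(f_c)$ is partial $\emptyset'$-recursive, and $s(f_c)\ge\tau(f_c)\ge h(c)$ on $S$. ☒

Let $\psi_j(c)$ be one more than the maximum of $j$ and the running time and output of the $j$th $A'$-program on input $c$. The relation $\psi_j(c)=t$ is $A'$-recursive, and every $h$-bounded set is served by some $\psi_j$.

The games use two kinds of symbols, *flags* $L_0,L_1,\dots$ and *tokens* $T_0,T_1,\dots$. The flag $L_k$ will record that $t_k$ has stopped on a function, and the token $T_j$ that $\psi_j$ has halted on a number. A symbol dies when its value turns out to be too small.

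**Definition 3** *A* position *is a finite word of distinct symbols with a distinguished prefix. The symbols in the prefix are* dead *and the others are* live. *There are two kinds of* moves*:*

1. *"put $L_k$" appends $L_k$ as a live symbol, if it is absent;*
2. *"cut $\sigma$" makes the symbol $\sigma$ and all symbols before it dead, if $\sigma$ is present.*

*A position or move has* level *$\nu$ if all its symbols have subscripts below $\nu$. We write $x|\nu$ for the result of deleting from $x$ the symbols with subscripts at least $\nu$. We write $x\trianglelefteq y$ if $y$ results from $x$ by appending zero or more live tokens.*

**Lemma 4** *There are a threshold $h$, partial $A'$-recursive functions $\alpha_0,\alpha_1,\dots$, and sets $V_\nu$ of positions of level $\nu$ with the following properties. The finite sets $V_\nu$, and indices for the $\alpha_k$, are uniformly recursive in $A'''$, and:*

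* (V1) *$V_0$ consists of the empty position, and $y|\nu\in V_\nu$ for all $y\in V_{\nu+1}$.*
* (V2) *For every $x\in V_\nu$ there is a $y\in V_{\nu+1}$, not containing $L_\nu$, with $x\trianglelefteq y|\nu$.*
* (V3) *If $x'$ results from $x\in V_\nu$ by a move of level $\nu$, then $x'\trianglelefteq y$ for some $y\in V_\nu$.*
* (V4) *Every $x\in V_\nu$ is* realized *by some $c\ge\nu$. This means that $\alpha_k$ serves $c$ whenever $L_k$ is live in $x$, and that $T_j$ is live in $x$ whenever $j<\nu$ and $\psi_j$ serves $c$.*

Proof: An *instruction* is either a move or "erase $L_k$," which deletes that flag if it is present. *Scripts* are the finite expressions generated by the following rules. A script carries out at most one instruction per step.

* The script $\mathrm{stop}$ does nothing, forever.
* The script $m;d$ carries out the instruction $m$, and from the next step on follows $d$.
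* The script $e\triangleleft_Q d$, where $Q$ is a set of positions of a specified level $\nu$, follows $e$ until a step begins in a position $P$ with $P|\nu\in Q$. Starting with that step it follows $d$ instead.

Identify scripts with natural numbers so that each script is at least as large as its parts. Since $d\triangleleft_\emptyset d'$ behaves like $d$, every script can be *padded* to an arbitrarily large equivalent one.

The *run* of a script $c$ is a sequence of positions $P_0(c),P_1(c),\dots$, with $P_0(c)$ empty. To obtain $P_{t+1}(c)$, first carry out the next instruction of $c$, if there is one. Then append, in increasing order, the tokens $T_j$ with $\psi_j(c)=t+1$. Symbols appended in this step receive the *date* $t+1$. Let $h(c,t)$ be one more than the largest date of a dead token in $P_t(c)$, or 0 if there is none. A script carries out only finitely many instructions, so this defines a threshold $h$.

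Say that $c$ *obeys $d$ from time $t$* if handing control to $d$ at time $t$ would leave the run of $c$ unchanged. A *$\nu$-script* is one that contains no instruction erasing a flag $L_k$ with $k<\nu$.

Suppose that $\alpha_0,\dots,\alpha_{\nu-1}$ have been chosen. A *$\nu$-family* is a total $A'$-recursive map $F$ that assigns to each $\nu$-script $d$ a pair $(c,t)$ such that:

* $c\ge d$, and $c$ obeys $d$ from time $t$;
* whenever a flag $L_k$ with $k<\nu$ occurs in $P_s(c)$ for some $s\ge t$, its date is $\alpha_k(c)$.

The *starts* of $F$ are the positions $P_t(c)|\nu$ for these pairs. The *territory* of $F$ is the set of all positions $P_s(c)|\nu$ with $s\ge t$.

The following claim rests on the alternative that a position can either be reached on demand or be avoided altogether. It is in the spirit of Lachlan's argument about complete sets [Lac66].

*Claim. For every $\nu$-family $G$ there is a $\nu$-family $G'$, whose starts and territory are contained in those of $G$, with this property: each $y$ in the territory of $G'$ is the only start of some $\nu$-family whose territory is contained in that of $G'$.*

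Among the families whose starts and territory are contained in those of $G$, choose $G'$ with minimal territory. Fix $y$ in this territory and a $\nu$-script $d$. Consider the pairs
$$(c,t)=G'(e\triangleleft_{\{y\}}d),$$
as $e$ ranges over the $\nu$-scripts. Suppose that none of them has $P_s(c)|\nu=y$ for any $s\ge t$. Then each $c$ obeys its $e$ from time $t$. So $e\mapsto(c,t)$ is a $\nu$-family whose territory omits $y$, contrary to minimality.

Hence an $A'$-recursive search finds such a pair $(c,t)$ and the least $s\ge t$ with $P_s(c)|\nu=y$. From time $s$ the script $c$ obeys $d$. The map $d\mapsto(c,s)$ is the required family, and the claim is proved.

Now we construct, by recursion on $\nu$, the functions $\alpha_0,\dots,\alpha_{\nu-1}$, a set $U_\nu$ of positions of level $\nu$, and a $\nu$-family $F_x$ for each $x\in U_\nu$. We require that $x$ be the only start of $F_x$, that the territory of $F_x$ lie in $U_\nu$, and that the sets $U_\nu$ satisfy (V1) and (V2). For $\nu=0$ use the family $d\mapsto(d,0)$.

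Any data meeting these requirements at level $\nu$ can be extended to level $\nu+1$, as follows. Treat the pairs $(x,d)$ in turn and pad $d$, so that the first components of the values $F_x(d)$ strictly increase. Then $(x,d)$ can be recovered $A'$-recursively from that component. For a $(\nu+1)$-script $d$, let
$$F_x(\text{erase }L_\nu\,;d)=(c,t),\qquad G_x(d)=(c,t+1).$$
For this $c$, let $\alpha_\nu(c)$ be the date with which $L_\nu$ first occurs at a time $\ge t+1$. In all other cases $\alpha_\nu$ is undefined.

Since $d$ never erases $L_\nu$, the map $G_x$ is a $(\nu+1)$-family. Every $y$ in its territory has $y|\nu\in U_\nu$. Every start $y$ omits $L_\nu$ and satisfies $x\trianglelefteq y|\nu$. Apply the claim to each $G_x$, and let $U_{\nu+1}$ be the union of the territories of the resulting families $G_x'$. All the requirements hold.

These requirements are $\Pi_2$ relative to $A'$ in the finite sets and indices involved. Hence $A'''$ can find a suitable extension at every level by searching.

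Let $V_\nu$ consist of the members of $U_\nu$ that are realized by some $c\ge\nu$. This condition is $\Sigma_2$ relative to $A'$, so $A'''$ decides it. Properties (V1) and (V4) are immediate.

For the other two, let $x\in U_\nu$, and let $x'$ be either $x$ or the result of a move $m$ of level $\nu$. Apply $F_x$ to $\mathrm{stop}$ or to $m;\mathrm{stop}$, padded so that the resulting $c$ is at least $\nu$. The positions $P_s(c)|\nu$ settle on some $y\in U_\nu$ with $x'\trianglelefteq y$.

This $c$ realizes $y$. Indeed, a flag is appended before the tokens of the same date. So a live flag $L_k$ of $y$ has a larger date than every dead token, and $\alpha_k(c)\ge h(c)$. If $j<\nu$ and $T_j$ is absent or dead, then $\psi_j(c)$ is undefined or less than $h(c)$. Thus $y\in V_\nu$.

This proves (V3). The case $x'=x$, used at level $\nu+1$, transfers (V2) from the sets $U_\nu$ to the sets $V_\nu$. ☒

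We can now prove parts 1 and 3 of Theorem 1, with a single class containing all the copies.

**Theorem 5** *For all $A$ and $a$ there is a sortable class $W\subseteq\mathcal R^A$ with the following property. Let $b\in\mathbb N$ and $U\subseteq\mathcal R^C$. Suppose that either*

1. *$U$ is sortable and $A'''\le_T C'''$, or*
2. *$A'''\le_T C''$.*

*Then $U$, with the type $EX^b\langle C\rangle$, has a copy inside $W$, with the type $EX^a\langle A\rangle$.*

Proof: Take $h$, $\alpha_k$ and $V_\nu$ from Lemma 4, and let $W=\{f_c:c\in\mathbb N\}$ be given by Lemma 3. The machine that outputs $c$ sorts $W$. It suffices to map $U$ one-to-one into $\mathbb N$ so that the identifiable subsets correspond exactly to the $h$-bounded sets. We may assume that $U$ is infinite. Below, $\tau$, $\theta$, $t_k$ and $O$ are those of Section 2, for the oracle $C$ and the bound $b$.

*Guessing the games.* In case 1, let $n(f)$ be the step at which the sorting machine converges on $f$. This is a stopping time. It is finite on $U$, and it is finite-to-one there because there are finitely many strings of each length. Fix a reduction that computes the sets $V_\nu$ from $\mathit{Tot}$ (relative to $C$). At step $t$, run it for $t$ steps on each of the inputs $1,\dots,t$, with $O(n(f),t)$ as oracle.

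In case 2, put $n(f)=0$. At step $t$, use instead the $t$th $C'$-recursive approximation to $V_1,\dots,V_t$ given by the Limit Lemma.

In both cases, put $V_0$ in front and keep the longest initial sequence of answers that satisfies (V1)–(V3) as far as it goes. This is the *guess* at step $t$. By (∗) in case 1, and by convergence in case 2, for every $i$ there is a total $C'$-recursive $\rho_i$ such that all but finitely many $f\in U$ satisfy:

> the guess is correct through level $i$ at every step $t\ge\rho_i(n(f))$.

Call $f$ *$\nu$-regular* if this holds for all $i\le\nu$. Every $f\in U$ is 0-regular.

*Playing the games.* For every $f$ with $n(f)<\infty$ we define positions $x_t$, where $x_t$ belongs to the top level of the guess at step $t$. The position $x_0$ is empty. At step $t>0$, let $N$ be the top level and do the following, always making the least available choice.

1. Let $\mu$ be the largest level through which the guesses at steps $t-1$ and $t$ are both defined and agree. Pass to $x_{t-1}|\mu$, and raise its level to $N$ by (V2).
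2. For every $k<N$ such that $t_k(f)\le t$ and $L_k$ is absent, put $L_k$ and apply (V3).
3. If some live symbol entered at a step less than $\theta(f,t)$, cut the last such symbol in the word and apply (V3).

Here a symbol that is deleted and later reinserted counts as entering anew. Given $n(f)$, the process is uniformly recursive in $(f\oplus C)'$. Since $\theta(f,t)\le t$, every live symbol of $x_t$ entered at a step at least $\theta(f,t)$.

Define stopping times
$$s_j(f)=\text{the least }t\ge\max\{n(f),\rho_{j+1}(n(f))\}\text{ such that }T_j\text{ occurs in }x_t,$$
with $s_j(f)=\infty$ if there is no such $t$ or if $n(f)=\infty$.

Let $f\in U$ be $\nu$-regular. After step $\rho_\nu(n(f))$ we always have $\mu\ge\nu$. From then on, symbols with subscripts below $\nu$ are never deleted, and those that are dead stay dead. So $x_t|\nu$ settles on a position $x^\nu(f)\in V_\nu$. This position has two properties.

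(a) *If $k<\nu$ and $t_k$ serves $f$, then $L_k$ is live in $x^\nu(f)$.*

The flag is present by rule 2. Only that rule introduces flags, so it entered at the end of the word, at a step at least $t_k(f)\ge\tau(f)$. Every symbol to its right entered no earlier. Since $\theta(f,t)\le\tau(f)$, rule 3 never reaches it.

(b) *If $T_j$ is live in $x^\nu(f)$, then $s_j$ serves $f$.*

Here $j<\nu$, and $T_j$ is never deleted after step $\rho_{j+1}(n(f))$. So $s_j(f)$ is finite and is at least the step at which $T_j$ last entered. Since $T_j$ stays live, that step is at least $\lim_t\theta(f,t)=\tau(f)$.

*Choosing the images.* Suppose that $x=x^\nu(f)$ for infinitely many $f\in U$. For each $\nu'>\nu$, one of these $f$ is $\nu'$-regular. By (V4), some $c\ge\nu'$ realizes $x^{\nu'}(f)$, and hence realizes $x$. Thus $x$ has infinitely many realizations. Since $V_\nu$ is finite, all but finitely many $f\in U$ are $\nu$-regular and have infinitely many realizations of $x^\nu(f)$.

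List $U$, noneffectively and without repetition, as $g_0,g_1,\dots$. Let $\nu_i$ be the largest $\nu\le i$ for which $g_i$ has the two properties just mentioned; $\nu=0$ always qualifies. Then $\nu_i\to\infty$. Choose distinct numbers $c_i$ such that $c_i$ realizes $x^{\nu_i}(g_i)$.

Let $E\subseteq U$ and $S=\{c_i:g_i\in E\}$. If $t_k$ serves $E$, then by (a) $\alpha_k$ serves all but finitely many members of $S$. If $\psi_j$ serves $S$, then by (b) $s_j$ serves all but finitely many members of $E$. Finite exceptions are harmless on both sides. So $E$ is identifiable iff $S$ is $h$-bounded. ☒

## 4 Laws that Define the Third Jump

Let $\mathcal F$ be a family of subsets of a set $U$. Two infinite subsets of $U$ *clash* if no member of $\mathcal F$ has infinite intersection with both.

**Definition 4** *Consider the vertices $0,1,\dots,m+2$ and $*$. Two numbers are* adjacent *if they differ by at least 2, and $*$ is adjacent to 0 only. A* ladder of length $m$ *assigns an infinite set $X_v\subseteq U$ to each vertex $v$ so that:*

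1. *if $v$ and $w$ are adjacent, then $X_v$ and $X_w$ clash;*
2. *otherwise, including when $v=w$, $X_v\cup X_w\in\mathcal F$.*

*A* staircase *is a sequence of ladders $(X^n_v)$ of lengths $m_n=4^{n+1}$ such that each of*
$$\bigcup_n X^n_0,\qquad\bigcup_nX^n_{m_n},\qquad\bigcup_nX^n_{m_n+2}$$
*belongs to $\mathcal F$.*

For each $n$ the sets $X^n_{m_n}$ and $X^n_{m_n+2}$ clash, so a member of $\mathcal F$ must choose between them. For $B\subseteq\mathbb N$, the following law says that the choices described by $B$ are always possible.

> $\Lambda(B)$: For every staircase, some member of $\mathcal F$ has infinite intersection with $X^n_{m_n}$ for all $n\in B$, and with $X^n_{m_n+2}$ for all $n\notin B$.

We apply this to a class $U$ and the family of its identifiable subclasses. The truth of $\Lambda(B)$ is unchanged by passing to a copy. We shall see that any ladder forces events to occur in a definite order, so that a learner can count them and use the delays between them.

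We again omit the oracle. A *$\Sigma_2$ class* is a class of the form $\{f:s(f)<\infty\}$ for a stopping time $s$. Equivalently, membership in it is uniformly r.e. in $f'$. For stopping times $s$ and $s'$, the class $\{s<s'\}$ is $\Sigma_2$. So is $\{s<\tau\}$, by the use of $\theta$.

For an ultrafilter $p$ on $\mathcal R$, a property holds *on $p$* if the set of functions having it belongs to $p$. In particular, $s$ *serves $p$* if $\tau\le s<\infty$ on $p$. Write $p\le q$ if every $\Sigma_2$ class in $p$ is in $q$. Write $p\to q$ if $p\le q$ and every stopping time that is finite on $p$ is less than $\tau$ on $q$.

**Lemma 6**

1. *If $p\le q'$ and $q\le q'$, then $p\le q$ or $q\le p$.*
2. *If $p'\le p\to q\le q'$, then $p'\to q'$.*
3. *Suppose that each of $p,q$ is served by some stopping time. Then one stopping time serves both iff neither $p\to q$ nor $q\to p$.*

Proof: (1) Otherwise there are stopping times $s$, finite on $p$ and infinite on $q$, and $s'$, finite on $q$ and infinite on $p$. The disjoint $\Sigma_2$ classes $\{s<s'\}$ and $\{s'<s\}$ would both belong to $q'$.

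(2) If $s$ is finite on $p'$, it is finite on $p$. So the $\Sigma_2$ class $\{s<\tau\}$ belongs to $q$, and hence to $q'$.

(3) An arrow clearly excludes a common stopping time. Suppose that there is no arrow, and let $s$ serve $q$. We find a stopping time $s'$ that serves $q$ and is finite on $p$. If $p\le q$, the failure of $p\to q$ provides one. If not, take $r$ finite on $p$ and infinite on $q$, and put $s'=\min(r,s)$. Symmetrically, some $s''$ serves $p$ and is finite on $q$. Then $\max(s',s'')$ serves both. ☒

**Lemma 7** *Given a ladder of length $m\ge4$ for $EX^a$, choose nonprincipal ultrafilters $p_v$ with $X_v\in p_v$. Then $p_i\to p_j$ whenever $j\ge i+2$, and $p_0\le p_1\le\dots\le p_m$.*

Proof: By Lemmas 2 and 6, arrows join exactly the adjacent pairs, and $\to$ is transitive and has no loops. So if a vertex is adjacent to two nonadjacent vertices, the two arrows either both enter it or both leave it.

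Apply this to the successive neighbors $*,2,3,\dots,m+2$ of $0$. Then apply it to the successive neighbors $0,1,\dots,j-2$ of each $j$. Either $p_0\to p_*$ and all arrows between numbers point upward, or all these arrows are reversed.

In the reversed case, $p_*$ and $p_3$ both lie below $p_0$, so they are comparable. If $p_*\le p_3$, then $p_3\to p_1$ gives $p_*\to p_1$. If $p_3\le p_*$, then $p_5\to p_3$ gives $p_5\to p_*$. Both are impossible, so the arrows point upward.

For $i<m$, both $p_i$ and $p_{i+1}$ lie below $p_{m+2}$, so they are comparable. If $p_{i+1}\le p_i$, then $p_i\to p_{i+2}$ would give $p_{i+1}\to p_{i+2}$. Hence $p_i\le p_{i+1}$. ☒

**Theorem 8** *Let $a\in\mathbb N$ and consider the type $EX^a\langle A\rangle$. If $B\le_TA'''$, then every subclass of $\mathcal R^A$ satisfies $\Lambda(B)$. If $B\not\le_TA'''$, then some sortable subclass fails $\Lambda(B)$, and hence so does $\mathcal R^A$.*

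Proof: We omit $A$. Suppose first that $B\le_T\mathit{Tot}$. Given a staircase, let $r$, $s$ and $s'$ serve its three unions, in the order displayed in Definition 4. Put $r_0=r$, and let $r_{i+1}(f)$ be the least $t$ with $\theta(f,t)>r_i(f)$, or $\infty$ if there is none. This is a uniform sequence of stopping times, strictly increasing while finite. Moreover, $r_{i+1}$ is finite exactly where $r_i<\tau$. When $s(f)$ is finite, we can compute from $f'$ the number
$$\kappa(f)=|\{i:r_i(f)<s(f)\}|.$$

Fix $n$, put $m=m_n$, and apply Lemma 7 to the $n$th ladder. We show that on $p_m$ the count $\kappa$ determines $n$, and that $O(r_1,s)$ answers any fixed query correctly.

Since $p_i\to p_{i+2}$, induction shows that $r_i$ is finite on $p_{2i}$ for $2i\le m$. Since $s$ serves $p_m$ and $p_{m-2}\to p_m$, $s$ is infinite on $p_0,\dots,p_{m-2}$. So for every $i<m/2$ the $\Sigma_2$ class $\{r_i<s\}$ belongs to $p_{2i}$, and hence to $p_m$.

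Next, $r_{i+1}$ is infinite on $p_i$ for all $i\le m$. For $i=0$ this holds because $r$ serves $p_0$. Assume it for some $i<m$, and let the stopping time $u$ serve both $p_i$ and $p_{i+1}$. The class $\{u<r_{i+1}\}$ belongs to $p_i$, and hence to $p_{i+1}$. So $\tau\le u<r_{i+1}$ on $p_{i+1}$, and $r_{i+2}$ is infinite there.

Together these facts give
$$m_n/2\le\kappa\le m_n+1\quad\text{on }p_m.$$
These intervals are disjoint for different $n$.

For each constant $c$, the $\Sigma_2$ class $\{r_1>c\}$ belongs to $p_0$. For each total $\emptyset'$-recursive $\rho$, the $\Sigma_2$ class $\{r_1<\infty\text{ and }\rho(r_1)<s\}$ belongs to $p_2$. All these classes belong to $p_m$. By (∗), the set $O(r_1,s)$ agrees with $\mathit{Tot}$ on any fixed finite set of queries, on $p_m$. Also, $s$ exceeds any fixed constant on $p_m$.

Now define a stopping time $s^*$, independently of $n$. If $s(f)=\infty$, put $s^*(f)=\infty$. Otherwise compute $\kappa(f)$ and find the $n$, if any, whose interval contains it. In that case $\kappa(f)\ge2$, so $r_1(f)<s(f)$. Run the reduction of $B$ to $\mathit{Tot}$ on input $n$ for $s(f)$ steps, with oracle $O(r_1(f),s(f))$. If it answers "$n\in B$," put $s^*(f)=s(f)$. In all other cases put $s^*(f)=\max(s(f),s'(f))$.

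If $n\in B$, then $s^*=s$ on $p_m$, so $s^*$ serves $p_m$. If $n\notin B$, then the $\Sigma_2$ class on which $s$ is finite and the second alternative is taken belongs to $p_m$, and hence to $p_{m+2}$. So $s^*$ serves $p_{m+2}$. The ultrafilters are nonprincipal, so the members of the given class that $s^*$ serves witness $\Lambda(B)$.

Now suppose that $B\not\le_T\emptyset'''$. Take $h$, $\alpha_k$ and $V_\nu$ from Lemma 4. By Lemma 3 it suffices to refute $\Lambda(B)$ for the family of $h$-bounded sets.

Effectively select distinct flags $\gamma_0,\gamma_1,\gamma_2$, $\lambda_0,\lambda_1,\dots$ and $\sigma_1,\sigma_2,\dots$. For the ladder of length $m=m_n$, assign a set of flags to each vertex:
$$K^n_0=\{\lambda_0,\gamma_0\},\qquad K^n_i=\{\lambda_{i-1},\lambda_i\}\ \ (i\ge1),\qquad K^n_*=\{\lambda_1,\dots,\lambda_{m+2}\}.$$
Then add $\gamma_1$ to $K^n_m$ and $\gamma_2$ to $K^n_{m+2}$. Any two nonadjacent vertices share a flag.

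Let $\mathcal P$ consist of the families $J=(J^n_v)$ of subsets of $\mathbb N$ such that:

(i) $J^n_v\cap J^n_w=\emptyset$ for adjacent $v,w$;

(ii) for all $n,v,\nu$, some $c\ge\nu$ is served by $\alpha_k$ for every $L_k\in K^n_v$, and by no $\psi_j$ with $j<\nu$ and $j\notin J^n_v$.

Each instance of (ii) depends on finitely many bits of $J$ and is decidable by $\emptyset'''$. So $\mathcal P$ is a $\Pi^0_1$ class relative to $\emptyset'''$.

To see that $\mathcal P$ is nonempty, fix $n$ and a large $\nu$. By (V2), $V_\nu$ contains a position without flags. Starting from it, make the following moves, applying (V3) after each one.

* To reach vertex 0, put the flags of $K^n_0$.
* To go from $i-1$ to $i$, cut $\sigma_{i-1}$ if $i\ge2$, then put $\sigma_i$, then put the missing flags of $K^n_i$.
* To go from 0 to $*$, put $\sigma_1$, cut it, and put the flags of $K^n_*$.

At each vertex $v$ the flags of $K^n_v$ are live. Every symbol present at $i$ is dead at $i+2$ and beyond, and every symbol present at 0 is dead at $*$. Let $J^n_v$ be the set of subscripts of the tokens live at $v$. Then (i) holds, and by (V4) so does (ii) for all levels up to $\nu$. Different $n$ impose independent conditions. So $\mathcal P$ is nonempty by compactness.

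We use the cone avoidance theorem [JS72] in relativized form: if $B\not\le_TD$, every nonempty $\Pi^0_1$ class relative to $D$ in Cantor space has a member $J$ with $B\not\le_TJ\oplus D$. Take such a $J\in\mathcal P$ for $D=\emptyset'''$. Let $X^n_v$ consist of one witness to (ii) for each $\nu$. It is infinite, and $\psi_j$ serves only finitely many of its members unless $j\in J^n_v$.

By (i), adjacent sets clash. The shared flags show that the other pairwise unions are $h$-bounded. The flags $\gamma_0,\gamma_1,\gamma_2$ do the same for the three infinite unions. So we have a staircase. If a witness to $\Lambda(B)$ were served by $\psi_j$, then (i) would give
$$B=\{n:j\in J^n_{m_n}\},$$
contrary to the choice of $J$. ☒

Proof of Theorem 1: Parts 1 and 3 follow from Theorem 5. For part 2, suppose that $A'''\not\le_TC'''$. By Theorem 8, some sortable subclass of $\mathcal R^C$ fails $\Lambda(A''')$, while every subclass of $\mathcal R^A$ satisfies it. ☒

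## 5 Applications

Consider properties of a set together with a family of its subsets that are preserved by bijections. Every assertion of pure set theory about a class and its identifiable subclasses is of this kind. Call such a property a *law* of an identification type if it holds for all sortable classes. The following is the counterpart for Gold's model of the Triality Principle of [FS].

**Theorem 9 (Duality Principle)** *Every law of $EX^a\langle A\rangle$ is a law of $EX^b\langle C\rangle$ iff $A'''\le_TC'''$.*

Proof: If $A'''\le_TC'''$, apply part 1 of Theorem 1. Otherwise $\Lambda(A''')$ is a counterexample. ☒

The types $EX\subset EX^1\subset EX^2\subset\cdots$ form a proper hierarchy [CS83], but by Theorem 9 they all have the same laws. Laws also relativize automatically, however they were proved.

**Corollary 10** *Every law of $EX$ is a law of $EX^b\langle C\rangle$, for all $b$ and $C$. If $\emptyset'''\le_TC''$, it holds for all subclasses of $\mathcal R^C$, sortable or not. The oracle $C$ adds no new law iff $C'''\equiv_T\emptyset'''$.*

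Proof: Use Theorem 9 and part 3 of Theorem 1, with $A=\emptyset$. ☒

Read in the other direction, this allows the use of oracles in existence proofs. Suppose that a configuration of identifiable and unidentifiable classes has been built relative to any oracle above $\emptyset'$. Then the same configuration occurs among the ordinary recursive functions, with ordinary machines.

The next consequence concerns the full families, with no restriction to sortable classes. It contrasts with the single isomorphism type found in [FS].

**Corollary 11** *If a bijection from $\mathcal R^A$ to $\mathcal R^C$ carries $EX^a\langle A\rangle$ onto $EX^b\langle C\rangle$, then $A'''\equiv_TC'''$. The families $EX\langle A\rangle$ have $2^{\aleph_0}$ isomorphism types. Their sets of laws, ordered by inclusion, are isomorphic to the Turing degrees $\ge\mathbf 0'''$.*

Proof: The first statement follows from part 2 of Theorem 1. By three applications of the relativized Friedberg jump inversion theorem [Soa87], every degree $\ge\mathbf 0'''$ is the degree of some $A'''$. The other statements now follow from the first and from Theorem 9. ☒

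For example, $EX$ contains a copy of the whole of $EX\langle\emptyset'\rangle$, but the converse fails.

## 6 Directions for Further Research

Our classification is exact for sortable classes only. For a copy of all of $\mathcal R^C$ inside $\mathcal R^A$, the condition $A'''\le_TC'''$ is necessary and $A'''\le_TC''$ is sufficient. We have not closed this gap. Sortability was used only to supply the large parameter $n$ in (∗).

We also do not know when mutual copies can be replaced by a bijection. The first case to settle is whether some permutation of the recursive functions carries $EX$ onto $EX^1$.
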